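\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,dsfont}
\usepackage[numbers]{natbib}
\usepackage[utf8]{inputenc}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem*{hyp}{Hypothesis}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}

\title{Raking-ratio empirical process on an unbounded stream of learned margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A sample of size $n$ is raked successively on $N$ new categorical variables. Each margin is estimated by an independent source of size $m$. We determine what happens when $N$ is much larger than $n$, with no upper bound on $N$. The variables are conditionally independent given a latent variable, on which the sample may be biased. For finitely many identifiable latent classes, the weights in each class converge to an explicit Gamma law and the raked empirical process has an explicit weak limit. The errors of all the sources together add exactly $\Var(f)/m$ to the asymptotic variance of the raked mean of $f$. For an unbiased sample this variance is at most $(2/n+1/m)\Var(f)$, and the bound is attained. For an arbitrary latent space, we prove a nonasymptotic bound showing that the average of the iterates performs a kernel ridge calibration. Under a completeness condition, this average is as efficient as if the latent variable were observed and its law known. With finitely many classes, sources of size $m\gg\sqrt n$ suffice.\\

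\noindent \textit{Keywords:} Raking ratio, auxiliary information, empirical processes, streaming data, McKean--Vlasov equation, latent variables.\\

\noindent \textit{MSC Classification:} 62G20, 62D05, 60F17, 60J60.
\end{abstract}

\section{Introduction}

\textbf{Description.} A raking step multiplies the weights of the individuals in each set of a partition by a common factor, so that the set receives a prescribed mass. Albertus~\cite{Alb} studied the case where these masses are learned from outside sources, each of which reports only a histogram. His motivation was a data stream with many sources and many different partitions, and his theorem covers a fixed number $N$ of steps. On a long stream, however, $N$ exceeds the sample size $n$. The $n$ weights can then no longer meet the constraints, and each of them is a product of $N$ random factors. The weights might degenerate, as they do in sequential importance sampling, and the errors of the sources might accumulate. We show that neither happens, and we identify the limit.\medskip

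\noindent \textbf{Literature.} Raking is due to Deming and Stephan~\cite{DS}. See Csisz\'ar~\cite{Csi} for its convergence under finitely many compatible constraints, Gietl and Reffel~\cite{GR} for two incompatible margins, and Bickel, Ritov and Wellner~\cite{BRW} for efficiency with two known margins. Albertus and Berthet~\cite{AB} gave a Gaussian approximation of the raked empirical process for fixed $N$. Albertus~\cite{Alb} extended it to sources of size $m\gg n\log n$. In both papers the constants grow exponentially with $N$. For two alternating partitions, Liu, Mehta, Pal and Harchaoui~\cite{Liu} obtained a polynomial dependence, which allows $N=o(n^{1/12})$. In all this work the number of distinct margins is fixed.

More is known for linear projections. Randomized Kaczmarz iterates on an inconsistent system stay within a finite distance of the solution~\cite{Nee}. An excess error equal to the noise level is familiar for the normalized least mean squares filter with unit step~\cite{Slo}. Averaging the iterates~\cite{PJ} recovers the least squares solution~\cite{EGW}. For Bregman projections with fresh noise and shrinking steps, see~\cite{Ton}. These results do not describe multiplicative weights under full steps in growing dimension. Kernel balancing weights, computed by optimization from observed covariates, are studied in~\cite{Haz,HMZ,HW}. The principle that noise in the inputs acts as a ridge penalty appears in~\cite{Bis}.\medskip

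\noindent \textbf{Raking on a stream.} We let the variables of the stream depend on each other, and on the quantities of interest, through a latent variable $Z$ which is never observed. We obtain two conclusions for $N\gg n$.

The first concerns the last iterate, when $Z$ takes finitely many values. The weights follow a system of logistic diffusions whose drift and diffusion coefficients depend on their own law. The Gamma equilibrium of a single logistic diffusion is classical~\cite{DP}. Our main task is to prove that the interacting system reaches an equilibrium and that raking stays close to it at all later times. In the simplest case, that of independent variables with exact margins, the weights become exponential like those of the Bayesian bootstrap~\cite{Rub}.

The second concerns the average of the iterates, for a general $Z$. Averaging removes both the dispersion of the weights and the errors of the sources. What remains is a post-stratification on $Z$, although the algorithm uses no knowledge of $Z$ or of the model.

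Our setting is narrower than that of~\cite{Alb} in three respects. The partitions are random, the sources are independent, and the raking ratios are truncated to $[1/2,2]$. Some safeguard of this kind is needed, since an unbounded stream eventually produces empty cells.\medskip

\noindent \textbf{Organization.} Section~\ref{sec:not} sets up the model and Section~\ref{sec:res} states the results. Section~\ref{sec:app} draws statistical consequences. The proofs are in Section~\ref{sec:proof}, and two examples are computed in the appendices.

\section{Results of the paper}

\subsection{Main notation}\label{sec:not}

\textbf{Framework.} All spaces are standard Borel. Let $P$ be the law of the population on $\mathcal X$, and let $Z:\mathcal X\to\mathcal Z$ be the latent variable. The sample $X_1,\dots,X_n$ is i.i.d.\ with law $Q$, where $dP/dQ=\gamma(Z)$. The sample is unbiased when $\gamma=1$. Put $Z_i=Z(X_i)$. The conditional moments $\E[f|Z]$ and $\Var(f|Z)$ are the same under $P$ and $Q$. We write $\sigma_f^2=\Var_P(f)$, $|\cdot|$ for the Euclidean norm and $\KL$ for relative entropy.\medskip

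\noindent \textbf{Class of functions.} The class $\mathcal F$ is uniformly bounded, pointwise measurable, and satisfies the following condition on its covering numbers.
\begin{hyp}[VC]
There are $c_0,\nu_0>0$ such that $N(\mathcal F,\varepsilon,L^2(Q'))\le c_0\varepsilon^{-\nu_0}$ for all $\varepsilon\le1$ and all discrete probability measures $Q'$.
\end{hyp}

\noindent \textbf{Auxiliary information.} At step $N$ a type of variable $\theta_N$ is drawn from a law $\nu$. Individual $i$ shows a label $L_{N,i}\in\{1,\dots,J\}$ with law $q_{\theta_N}(\cdot|Z_i)$. The true margin is $p_{\theta_N}$, where $p_\theta(j)=P(q_\theta(j|Z))$. A source reports the frequency vector $y_N$ of $m$ independent draws from $p_{\theta_N}$. We allow $m=\infty$, which means $y_N=p_{\theta_N}$.

The $\theta_N$ are i.i.d.\ and independent of the sample. Given the sample and the $\theta_N$, all labels and reports are independent. By the Aldous--Hoover theorem~\cite{Kal}, every infinite array of labels which is exchangeable in the individuals and in the variables is a mixture of such arrays. If each individual is given an auxiliary sequence of uniform variables, the sets $\{L_N=j\}$ form a partition $\mathcal A^{(N)}$, and $y_N$ is the vector $\mathbb P'_N[\mathcal A^{(N)}]$ of~\cite{Alb}.

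We code the label $l$ by the vector
$$b_\theta(l)=\big((\mathds 1_{l=j}-p_\theta(j))/\sqrt{p_\theta(j)}\big)_{j\le J}.$$
Let $\phi_\theta(z)$ and $\Sigma_\theta(z)$ be its mean and covariance under $q_\theta(\cdot|z)$. Under $p_\theta$ it is centered, and its covariance is the orthogonal projection $\Pi_\theta$ onto $\sqrt{p_\theta}^{\perp}$. We write $\nu[\cdot]$ for integration in $\theta$ and set $a(z)=\nu[\tr\,\Sigma_\theta(z)]$. We view $\phi(z)$ as an element of the Hilbert space $\mathcal H=L^2(\nu;\R^J)$.

\begin{hyp}[S]
For some $\kappa>0$ and all $\theta,j,z$, we have $p_\theta(j)\ge\kappa$, $a(z)\ge\kappa$ and $\kappa\le\gamma(z)\le1/\kappa$.
\end{hyp}
\begin{hyp}[C]
If $g(Z)\in L^2(P)$ and $P(g(Z)q_\theta(j|Z))=0$ for all $j$ and $\nu$-almost all $\theta$, then $g(Z)=0$ almost surely.
\end{hyp}
\noindent The bound on $a$ says that the stream keeps bringing variables which are not functions of $Z$. The completeness condition (C) says that the margins identify any reweighting of the law of $Z$. Equivalently, the functions $\langle\phi(\cdot),\beta\rangle$, $\beta\in\mathcal H$, are dense among the $P$-centered square integrable functions of $Z$.\medskip

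\noindent \textbf{Empirical measures and processes.} Let $w^{(0)}_i=1/n$. At step $N$, let $x_j=\sum_{i:L_{N,i}=j}w_i^{(N-1)}$ and
\begin{equation}\label{eq:rake}
r_j=\min\Big(2,\max\Big(\frac12,\frac{y_N(j)}{x_j}\Big)\Big),\qquad
w_i^{(N)}=\frac{r_{L_{N,i}}}{\sum_jx_jr_j}\,w_i^{(N-1)},
\end{equation}
with $r_j=2$ if $x_j=0$. This is the usual raking step unless a ratio is truncated. The last iterate and the average $\bar w^{(N)}=N^{-1}\sum_{t<N}w^{(t)}$ define the processes
\begin{align*}
\widetilde\alpha_n^{(N)}(f)&=\sqrt n\Big(\sum_iw_i^{(N)}f(X_i)-P(f)\Big),\\
\bar\alpha_n^{(N)}(f)&=\sqrt n\Big(\sum_i\bar w_i^{(N)}f(X_i)-P(f)\Big).
\end{align*}
For $h\in\R^n$ put
\begin{equation}\label{eq:Phi}
\Phi(h)=\Big\|\sum_ih_i\phi(Z_i)\Big\|_{\mathcal H}^2+\sum_ia(Z_i)h_i^2 .
\end{equation}
If $w$ is a probability vector, $\Phi(w)$ is the expected chi-square distance between the $w$-weighted margin of a new variable and its true margin. In that case $\Phi(w)\ge\kappa|w|^2\ge\kappa/n$.\medskip

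\noindent \textbf{Limit process.} In this paragraph $\mathcal Z=\{1,\dots,D\}$ and $\pi_z=P(Z=z)>0$. Write $a_z,\gamma_z$ for $a(z),\gamma(z)$, and $\gamma_+=\max_z\gamma_z$. Let $\Lambda_\theta$ be the $J\times D$ matrix with columns $\sqrt{\pi_z}\phi_\theta(z)$. On the space $\sqrt\pi^{\perp}\subset\R^D$, whose identity is denoted by $I$, define
$$G_\theta=\Lambda_\theta^T\Lambda_\theta,\quad S_z=\nu[\Lambda_\theta^T\Sigma_\theta(z)\Lambda_\theta],\quad \mathcal T(Y)=\nu[(I-G_\theta)Y(I-G_\theta)].$$
Define the $D\times D$ matrices $\bA=\mathrm{diag}(a_z/\pi_z)$ and
$$\bB_{zz'}=\nu[\tr(\Sigma_\theta(z)\Sigma_\theta(z'))]+\tr\big(S_z(\mathrm{Id}-\mathcal T)^{-1}S_{z'}\big).$$
For $\lambda\ge0$ set
\begin{equation}\label{eq:M}
M^\circ=(\bA-\bB/2)^{-1}(a_z\gamma_z)_z,\quad M=\lambda\pi+M^\circ,\quad k_z=\frac{\pi_z\gamma_z}{M_z-\pi_z\gamma_z},
\end{equation}
and $Y^\circ=(\mathrm{Id}-\mathcal T)^{-1}\sum_zM^\circ_zS_z$. Let $\xi^\infty$ have the stationary law of the Markov chain
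\begin{equation}\label{eq:AR}
\xi'=(I-G_\theta)\xi+\Lambda_\theta^T\zeta,\qquad\theta\sim\nu,\quad\zeta\,|\,\theta\sim\mathcal N\Big(0,\lambda\Pi_\theta+\sum_zM_z\Sigma_\theta(z)\Big).
\end{equation}
Let $\mathbb G_z$ be $P(\cdot|Z=z)$-Brownian bridges, independent of each other and of $\xi^\infty$. The limit process is the centered Gaussian mixture
$$\mathbb L(f)=\sum_z\Big(\sqrt{M_z}\,\mathbb G_z(f)+\sqrt{\pi_z}\,\xi^\infty_z\,\E[f|Z=z]\Big).$$

\subsection{Main results}\label{sec:res}

\begin{pro}\label{pro:limit}
Assume (S) and (C), with $\mathcal Z$ finite. The objects above are well defined, $0\le\bB\le\bA$ as symmetric matrices, and $\pi_z\gamma_z<M_z^\circ\le2\gamma_+\pi_z$. Moreover
$$\Var(\mathbb L(f))=\lambda\sigma_f^2+V^\circ(f),\qquad P(\gamma\Var(f|Z))\le V^\circ(f)\le2\gamma_+\sigma_f^2,$$
where $V^\circ(f)$ does not depend on $\lambda$.
\end{pro}

Our main theorem describes the last iterate. The number of steps may grow arbitrarily fast.

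\begin{thm}\label{thm:last}
Assume (S), (C) and (VC), with $\mathcal Z$ finite. Let $n\to\infty$, $n/m\to\lambda\in[0,\infty)$ and $N/n\to\infty$. For each $z$, the empirical law of the numbers $nw_i^{(N)}/\gamma_z$ with $Z_i=z$ converges weakly, in probability, to the Gamma law with shape $k_z$ and mean $1$. Its second moment also converges in probability. Furthermore $\widetilde\alpha_n^{(N)}$ converges weakly to $\mathbb L$ in $\ell^\infty(\mathcal F)$.
\end{thm}

\noindent The proof also shows that, for each fixed $T$, no ratio is truncated during the last $Tn$ steps with probability tending to one.

Now let $\mathcal Z$ be arbitrary. Let $w^*$ be the minimizer of $\Phi$ among probability vectors. By~\eqref{eq:Phi}, these are nonnegative kernel balancing weights for the latent variable, with a ridge penalty. Define symmetric $n\times n$ matrices by
\begin{equation}\label{eq:K}
h^TK_\theta h=\Big(\sum_ih_i\Big)^2+\Big|\sum_ih_i\phi_\theta(Z_i)\Big|^2+\sum_ih_i^2\,\tr\,\Sigma_\theta(Z_i)
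\end{equation}
and $K=\nu[K_\theta]$. Thus $\|h\|_K^2:=h^TKh=(\sum_ih_i)^2+\Phi(h)$. Let $d_n$ be the smallest number such that $K_\theta\le d_nK$ for all $\theta$.

\begin{thm}\label{thm:ridge}
Assume (S), and put $\varepsilon^2=\Phi(w^*)+1/m$. For all $n,m\ge1$ and $N\ge n$,
$$\E\big[\|\bar w^{(N)}-w^*\|_K\,\big|\,Z_1,\dots,Z_n\big]\le C\Big(\sqrt{d_n}\,\varepsilon^2+\varepsilon\sqrt{n/N}\Big),$$
where $C$ depends only on $\kappa$.
\end{thm}

\begin{thm}\label{thm:eff}
Assume (S), (C), (VC) and one of the following conditions.
\begin{enumerate}
\item[(i)] $\mathcal Z$ is finite, $m/\sqrt n\to\infty$ and $N/(n+n^2/m)\to\infty$.
\item[(ii)] The functions $q_\theta(j|\cdot)$ form a totally bounded set for the uniform norm; $\E[f|Z]=P(f)+\langle\phi(Z),\beta_f\rangle$ with $\sup_{f\in\mathcal F}\|\beta_f\|_{\mathcal H}<\infty$; $n=O(m)$ and $N/n\to\infty$.
\end{enumerate}
Then, in probability as $n\to\infty$,
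$$\sup_{f\in\mathcal F}\Big|\bar\alpha_n^{(N)}(f)-\frac1{\sqrt n}\sum_{i=1}^n\gamma(Z_i)\big(f(X_i)-\E[f|Z_i]\big)\Big|\to0 .$$
Hence $\bar\alpha_n^{(N)}$ converges weakly in $\ell^\infty(\mathcal F)$ to the centered Gaussian process with covariance $P(\gamma\,\mathrm{Cov}(f,g|Z))$.
\end{thm}

\subsection{Statistical applications}\label{sec:app}

\textbf{The cost of raking too much.} Take an unbiased sample. By Proposition~\ref{pro:limit} and Theorem~\ref{thm:last}, the limit variance is at most $(2+\lambda)\sigma_f^2$. The bound is attained when the variables are independent of everything else, that is when $D=1$. Indeed we then have $\bA=\bB=J-1$, so that
$$k=\frac1{1+\lambda},\qquad\mathbb L=\sqrt{2+\lambda}\;\mathbb G,$$
where $\mathbb G$ is the $P$-Brownian bridge. This limit depends neither on $J$ nor on the margins. With exact margins the weights are exponential and the effective sample size $1/|w|^2$ settles at $n/2$. Appendix~\ref{app:two} treats an example with informative variables.\medskip

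\noindent \textbf{Size of the sources.} For the last iterate, the whole stream costs $\lambda\sigma_f^2$, as much as one sample of size $m$. The sources are therefore negligible when $m\gg n$, whatever the size of $N$. When $\lambda\ge1$, the last iterate never improves on the plain mean of an unbiased sample. For the average, Theorem~\ref{thm:eff}(i) allows every source to be much smaller than the sample. We do not claim that its condition $m\gg\sqrt n$ is necessary.\medskip

\noindent \textbf{Selection on an unobserved variable.} The function $\gamma(Z)(f-\E[f|Z])$ is the efficient influence function for a statistician who observes the $Z_i$ and knows the population law of $Z$; compare~\cite{HMZ}. Averaged raking attains it from the labels and the reported histograms alone. It makes one pass over the stream and stores $O(n)$ numbers. Hypothesis (C) cannot be dropped: in Appendix~\ref{app:inc}, an unbiased sample raked on exact margins gives an inconsistent estimator.

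\section{Proof}\label{sec:proof}

Unless stated otherwise we condition on $(Z_i)_{i\ge1}$. Then $(w^{(t)})$ is a Markov chain with positive coordinates. Consider one step from $w$ to $w'$, with data $\theta$, $(L_i)$ and $y$. We write $\E_w$ for the expectation over these data and $\Delta$ for increments over this step. Put $p_j=p_\theta(j)$, $b_i=b_\theta(L_i)$ and
\begin{gather*}
e=\Big(\frac{y_j-p_j}{\sqrt{p_j}}\Big)_j,\qquad\bar b(w)=\sum_iw_ib_i=\Big(\frac{x_j-p_j}{\sqrt{p_j}}\Big)_j,\\
\eta=e-\bar b(w),\qquad\chi=|e|^2+|\bar b(w)|^2,\qquad g_j=\log\frac{r_j}{\sum_lx_lr_l}.
\end{gather*}
Thus $\Delta\log w_i=g_{L_i}$. Both $\chi$ and $g_j$ are bounded. We have $\E_w|\bar b(w)|^2=\Phi(w)$ and $\E_w|e|^2=(J-1)/m$, with $J\le1/\kappa$. The fourth moment bound for sums of independent bounded vectors gives
\begin{equation}\label{eq:chi}
\E_w[\chi^2|\theta]^{1/2}\le C\Big(\Big|\sum_iw_i\phi_\theta(Z_i)\Big|^2+|w|^2+\frac1m\Big).
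\end{equation}
The second part of the next lemma adapts Csisz\'ar's entropy argument~\cite{Csi}.

\begin{lem}\label{lem:step}
With constants depending only on $\kappa$,
\begin{equation}\label{eq:taylor}
g_j=\frac{y_j-x_j}{p_j}+\frac{(x_j-p_j)^2-(y_j-p_j)^2}{2p_j^2}+O(\chi^{3/2}).
\end{equation}
In particular $g_j=O(\chi^{1/2})$ and $g_{L_i}=\eta\cdot b_i+O(\chi)$. For every probability vector $\hat w$,
\begin{equation}\label{eq:descent}
\sum_i\hat w_ig_{L_i}\ge c|\bar b(w)|^2-C\big(|e|^2+|\bar b(\hat w)|^2\big).
\end{equation}
\end{lem}

\begin{proof}
If $\chi$ is below a small constant, no ratio is truncated and $g_j=\log(y_j/x_j)$. Then~\eqref{eq:taylor} is Taylor's formula. Otherwise all its terms are bounded, hence $O(\chi^{3/2})$. The same argument gives $\log r_j=O(\chi^{1/2})$.

The number $\log r_j$ maximizes $s\mapsto y_js-x_j(e^s-1)$ over $|s|\le\log2$. Since $e^s-1\le s+s^2$ there, the choice $s=(y_j-x_j)/2$ shows that the maximum is at least $(y_j-x_j)^2/4$. Let $\hat x_j=\sum_{L_i=j}\hat w_i$. Using $\log\sum_jx_jr_j\le\sum_jx_j(r_j-1)$, we get
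$$\sum_j\hat x_jg_j\ge\tfrac14|y-x|^2+\sum_j(\hat x_j-y_j)\log r_j\ge\tfrac14|y-x|^2-C|\hat x-y|\chi^{1/2}.$$
Young's inequality gives~\eqref{eq:descent}.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:limit}}

We have $\Lambda_\theta\sqrt\pi=0$, $\Pi_\theta\Lambda_\theta=\Lambda_\theta$ and $\Pi_\theta\Sigma_\theta(z)=\Sigma_\theta(z)$. The decomposition of the covariance of $b_\theta$ reads
\begin{equation}\label{eq:anova}
\sum_z\pi_z\Sigma_\theta(z)=\Pi_\theta-\Lambda_\theta\Lambda_\theta^T,\qquad\text{whence}\qquad\sum_z\pi_zS_z=\nu[G_\theta-G_\theta^2].
\end{equation}
Thus $0\le G_\theta\le I$. By (C), $\nu[G_\theta]\ge cI$, so that $\nu[(I-G_\theta)^2]\le(1-c)I$. Consequently~\eqref{eq:AR} contracts in mean square. Also $\mathcal T$ is self-adjoint for the trace inner product, with spectrum in $[0,1-c]$, and it preserves positive semidefinite matrices. Hence $\bB$ is positive semidefinite and has nonnegative entries, with $\bB_{zz}\ge a_z^2/J$.

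Since $(\mathrm{Id}-\mathcal T)I=\nu[2G_\theta-G_\theta^2]\ge2\sum_z\pi_zS_z$, we have
\begin{equation}\label{eq:half}
(\mathrm{Id}-\mathcal T)^{-1}\sum_z\pi_zS_z\le I/2.
\end{equation}
With~\eqref{eq:anova} this gives $(\bB\pi)_z\le a_z-\tr S_z+\frac12\tr S_z\le a_z$. So the nonnegative matrix $\bA^{-1}\bB$ satisfies $\bA^{-1}\bB\pi\le\pi$ coordinatewise. Its spectral radius is at most one, which means $\bB\le\bA$. The series $M^\circ=\sum_{l\ge0}(\bA^{-1}\bB/2)^l(\pi_z\gamma_z)_z$ gives the bounds on $M^\circ$. Then $0\le Y^\circ\le\gamma_+I$ by~\eqref{eq:half}.

The chain~\eqref{eq:AR} has a unique stationary law. Its covariance $Y$ solves $Y=\mathcal TY+\lambda\nu[G_\theta]+\sum_zM_zS_z$, so $Y=\lambda I+Y^\circ$ by~\eqref{eq:anova}. Put $\bar f_z=\sqrt{\pi_z}(\E[f|Z=z]-P(f))$. The variance formula holds with
$$V^\circ(f)=\sum_zM_z^\circ\Var(f|Z=z)+\bar f^TY^\circ\bar f,$$
and the bounds on $V^\circ$ follow.\qed

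\subsection{Proof of Theorem~\ref{thm:last}}

Let $I_z=\{i:Z_i=z\}$ and $n_z=|I_z|$. We may assume that $n_z/n\to\pi_z/\gamma_z$ and that $n$ is large. Constants may depend on the model and on $\lambda$, but not on $n$ or $N$. Write $\langle\cdot\rangle_z$ for the average over $I_z$. For $i\in I_z$ put
\begin{gather*}
W_z=\sum_{l\in I_z}w_l,\qquad u_i=\frac{n_zw_i}{W_z},\qquad\ell_i=\log u_i,\qquad\mu_z^n=\langle\delta_{\ell}\rangle_z,\\
\xi_z=\sqrt{n/\pi_z}\,(W_z-\pi_z),\qquad M_z^n=n\sum_{l\in I_z}w_l^2 .
\end{gather*}
By (C), $\Phi=\Phi(w)$ is comparable to $|W-\pi|^2+|w|^2$. Since $1/m\le C\Phi$, \eqref{eq:chi} gives $\E_w\chi^2\le C\Phi^2$.

Steps 1--3 give moment bounds which hold at all times. Step 4 derives the limit equation, and Step 5 shows that the limit is the Gamma equilibrium. Step 6 treats the empirical process.\medskip

\noindent \textbf{Step 1. Drift within a class.} Let $\bar g_i=\E_wg_{L_i}$. We claim that there is a number $c_z(w)$ such that, for $i,i'\in I_z$,
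\begin{gather}
\bar g_i=c_z(w)-a_zw_i+O(w_i\Phi^{1/2}+\Phi^{3/2}),\label{eq:drift}\\
w_i\le w_{i'}\ \Longrightarrow\ \bar g_i\ge\bar g_{i'}.\label{eq:mono}
\end{gather}
Take $j=L_i$ in~\eqref{eq:taylor}. The linear term has mean $-\langle\phi(z),\sum_lw_l\phi(Z_l)\rangle-a_zw_i$. In the quadratic term, recompute $x$ with a conditionally independent copy of the label of $i$. This moves $x$ by at most $2w_i$ and changes the mean by $O(w_i\Phi^{1/2})$. The new mean depends on $i$ only through $z$. This proves~\eqref{eq:drift}.

For~\eqref{eq:mono}, note that $g_{L_i}-g_{L_{i'}}=\log r_{L_i}-\log r_{L_{i'}}$ vanishes when $L_i=L_{i'}$. Otherwise condition on $\theta$, $y$, the other labels and the unordered pair $\{L_i,L_{i'}\}=\{j,l\}$. The two orders are equally likely. Let $\psi_j(s)$ be the value of $\log r_j$ when a weight $s$ is added to the other members of cell $j$. It is nonincreasing in $s$. The conditional mean of the difference is
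$$\tfrac12\big(\psi_j(w_i)-\psi_j(w_{i'})+\psi_l(w_i)-\psi_l(w_{i'})\big)\ge0.$$

\noindent \textbf{Step 2. A Lyapunov function for the chain.} Let $w_i^\circ=\pi_z/n_z$ on $I_z$. For $\alpha\in(0,1)$, define
\begin{gather*}
H_0=\KL(\pi\|W),\qquad H_z=-\langle\ell\rangle_z,\qquad H=\KL(w^\circ\|w)=H_0+\sum_z\pi_zH_z,\\
U_z=\alpha^{-1}\log\langle u^{-\alpha}\rangle_z-H_z,\qquad V_z=\log\langle u^4\rangle_z .
\end{gather*}
All are nonnegative by Jensen's inequality. Since $\Phi(w^\circ)\le C/n$, \eqref{eq:descent} gives
\begin{equation}\label{eq:H}
\E_w\Delta H\le C_2/n-c_2\Phi .
\end{equation}
Let $\delta>0$ be small enough that $\Phi\le\delta$ implies $W_z\ge\pi_z/2$ for all $z$. The constants in~\eqref{eq:U1}--\eqref{eq:V} below depend neither on $\alpha$ nor on $\delta$.

Let $\omega$ be the probability vector on $I_z$ proportional to $u^{-\alpha}$. Then
$$\Delta U_z=\alpha^{-1}\log\sum_i\omega_ie^{-\alpha g_{L_i}}+\langle g_L\rangle_z\le\sum_{i\in I_z}\Big(\frac1{n_z}-\omega_i\Big)g_{L_i}+C\alpha\chi.$$
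By~\eqref{eq:mono} and Chebyshev's sum inequality, we always have
\begin{equation}\label{eq:U1}
\E_w\Delta U_z\le C\alpha\Phi .
\end{equation}
Also $\sum_i\omega_iu_i=\langle u^{1-\alpha}\rangle_z/\langle u^{-\alpha}\rangle_z\le e^{-\alpha(U_z+H_z)}\le1$. In particular $\sum_i(n_z^{-1}+\omega_i)w_i\le2/n_z\le C\Phi$. So~\eqref{eq:drift} gives, when $\Phi\le\delta$,
\begin{equation}\label{eq:U2}
\E_w\Delta U_z\le-\frac{c_1}n\big(1-e^{-\alpha(U_z+H_z)}\big)+C(\alpha+\sqrt\delta)\Phi .
\end{equation}
Next let $\omega^+$ be the probability vector on $I_z$ proportional to $u^4$. Then $\Delta V_z\le4\sum_{I_z}(\omega_i^+-w_i/W_z)g_{L_i}+C\chi$, so
$$\E_w\Delta V_z\le-\frac{4a_zW_z}{n_z}\Big(\frac{\langle u^5\rangle_z}{\langle u^4\rangle_z}-\langle u^2\rangle_z\Big)+C\Phi .$$
The bracket is nonnegative, and its first term is at least $e^{V_z/4}$. If $\Phi\le\delta$, then $W_z\langle u^2\rangle_z/n_z\le|w|^2/W_z\le C\Phi$. Hence
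\begin{equation}\label{eq:V}
\E_w\Delta V_z\le C\Phi-\frac cne^{V_z/4}\mathds 1_{\Phi\le\delta}.
\end{equation}

Set $\Psi=\sum_zU_z+\beta_1H+\beta_2\sum_zV_z$, with $\beta_1=c_1/(4C_2)$. Choose $\alpha$, $\delta$ and $\beta_2$ so small that the positive multiples of $\Phi$ in~\eqref{eq:U1}--\eqref{eq:V} contribute at most $\beta_1c_2\Phi/2$ to $\E_w\Delta\Psi$. If $\Phi>\delta$, then $\E_w\Delta\Psi\le-\beta_1c_2\Phi/4$ for large $n$. If $\Phi\le\delta$, then
$$\E_w\Delta\Psi\le-\frac{\beta_1c_2}2\Phi+\frac1n\Big(\frac{c_1}4-c_1\sum_z\big(1-e^{-\alpha(U_z+H_z)}\big)-c\beta_2\sum_ze^{V_z/4}\Big).$$
In this case $H_0\le\log2$, so the last bracket is negative once $\Psi$ exceeds a constant $\Psi_0$. In both cases,
$$\E_w\Delta\Psi\le-c\Phi+\frac Cn\mathds 1_{\Psi\le\Psi_0}.$$
Moreover $|\Delta\Psi|\le C\chi^{1/2}$, since $\Psi$ is Lipschitz in $\log w$ for the uniform norm. For $\beta_3$ small, a second order expansion and $\Phi\ge\kappa/n$ give
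$$\E_we^{\beta_3\Psi(w')}\le(1-c/n)e^{\beta_3\Psi(w)}+C/n.$$
The initial value of $\Psi$ is bounded. Write $\Psi_t=\Psi(w^{(t)})$. Iteration and the maximal inequality for nonnegative supermartingales yield, for all $t_0,T,R$,
\begin{equation}\label{eq:lyap}
\sup_{t\ge0}\E e^{\beta_3\Psi_t}\le C,\qquad\mathbb P\Big(\max_{t_0\le t\le t_0+Tn}\Psi_t>R\Big)\le C(1+T)e^{-\beta_3R}.
\end{equation}

\noindent \textbf{Step 3. The masses of the classes.} Fix an integer $T$ and a level $R$. Let $\tau$ be the first $t\ge N-(T+1)n$ with $\Psi_t>R$. By~\eqref{eq:lyap}, $\mathbb P(\tau\le N)$ is small when $R$ is large, uniformly in $n$. In estimates made before $\tau$, constants may depend on $R$ and $T$. On $\{\Psi\le R\}$ we have
\begin{equation}\label{eq:local}
W_z\ge c,\quad|w|^2\le C/n,\quad\max_iw_i\le Cn^{-3/4},\quad n\Phi\le C(1+|\xi|^2),
\end{equation}
and $H_0$ is comparable to $|W-\pi|^2$.

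Let $\hat w_i=\pi_zw_i/W_z$ on $I_z$. Jensen's inequality gives $\Delta H_0\le-\sum_i\hat w_ig_{L_i}$. By~\eqref{eq:descent},
$$0\le H_0'\le H_0-c|\bar b(w)|^2+\vartheta,\qquad\vartheta=C(|e|^2+|\bar b(\hat w)|^2).$$
We have $\sum_i\hat w_i\phi_\theta(Z_i)=0$ for every $\theta$, and $|\hat w|^2\le C/n$. So $\E_w\vartheta^2\le C/n^2$. It follows that $\E_wH_0'\le(1-c)H_0+C/n$. From $H_0'^2\le H_0H_0'+\vartheta(H_0+\vartheta)$ we then get $\E_wH_0'^2\le(1-c/2)H_0^2+C/n^2$. Iterating for at least $n$ steps gives
\begin{equation}\label{eq:xi4}
\E\big[|\xi^{(t)}|^4\mathds 1_{t\le\tau}\big]\le C,\qquad N-Tn\le t\le N .
\end{equation}
By a union bound, $W\to\pi$ in probability uniformly on this window. A truncation requires $\chi\ge c$, which has probability at most $C\Phi^2$ at a given step. So~\eqref{eq:xi4} also proves the remark after Theorem~\ref{thm:last}.\medskip

\noindent \textbf{Step 4. The limit equation.} The vector $\xi$ changes at every step, whereas the $\ell_i$ change over about $n$ steps. We average over $\xi$, in the manner of~\cite{Kur}. On $\{\Psi\le R\}$ put $\tilde b_i=b_i-\phi_\theta(Z_i)$ and
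$$\zeta=\sqrt n\Big(e-\sum_iw_i\tilde b_i\Big),\qquad\tilde\chi=\chi+|W-\pi|^2+\sum_z\Big|\sum_{i\in I_z}w_i\tilde b_i\Big|^2.$$
Then $\sqrt n\eta=\zeta-\Lambda_\theta\xi$ and $\E_w\tilde\chi^2\le C\Phi^2$. Given $\theta$, the vector $\zeta$ is centered with covariance $\frac nm\Pi_\theta+\sum_zM_z^n\Sigma_\theta(z)$. Lemma~\ref{lem:step} gives $W_z'/W_z=1+\eta\cdot\phi_\theta(z)+O(\tilde\chi)$. Therefore
\begin{equation}\label{eq:incr}
\Delta\ell_i=\eta\cdot\tilde b_i+O(\tilde\chi),\qquad\xi'=(I-G_\theta)\xi+\Lambda_\theta^T\zeta+O(\sqrt n\,\tilde\chi).
\end{equation}
Define $\rho_z^n=n\langle\E_w\Delta\ell+a_zw\rangle_z$ and
\begin{equation}\label{eq:vn}
v_z^n=n\E_w[\eta^T\Sigma_\theta(z)\eta]=\frac nma_z+\sum_{z'}M_{z'}^n\nu[\tr(\Sigma_\theta(z)\Sigma_\theta(z'))]+\xi^TS_z\xi .
\end{equation}
Since $\E_w[\eta\cdot\tilde b_i]=-a_zw_i$, both are $O(1+|\xi|^2)$. With $\epsilon_n=n^{-1/4}(1+|\xi|^3)$, we have uniformly in $i\in I_z$
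\begin{gather*}
n\E_w\Delta\ell_i=\rho_z^n-a_z\frac{nW_z}{n_z}e^{\ell_i}+O(\epsilon_n),\\
n\E_w(\Delta\ell_i)^2=v_z^n+O(\epsilon_n),\qquad n\E_w|\Delta\ell_i|^3=O(\epsilon_n).
\end{gather*}
The first estimate follows from~\eqref{eq:drift} and~\eqref{eq:local}, because $\Delta\ell_i-g_{L_i}$ is the same for all $i\in I_z$. The other two follow from~\eqref{eq:incr}; for the second, resample the label of $i$ in $\eta$ as in Step 1.

For $\varphi\in C_c^\infty(\R)$ we have $\Delta\mu_z^n(\varphi)=\eta\cdot\langle\varphi'(\ell)\tilde b\rangle_z+O(\tilde\chi)$. Its second moment is $O(\Phi^2)$, since the $\tilde b_i$ are independent and centered given $\theta$. By~\eqref{eq:xi4}, the martingale part of $\mu_z^n(\varphi)$ on the window, stopped at $\tau$, has variance $O(1/n)$.

Let the time $s\le0$ correspond to step $N+\lfloor ns\rfloor$. Consider the processes $\mu_z^n(s)$ and the time integrals of $\rho_z^n$ and $\xi\xi^T$. The function
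$$\Gamma(\mu)=\sum_z\log\mu_z(e^{4\ell}+e^{-\alpha\ell})$$
has weakly compact sublevel sets, and $0\le\Gamma(\mu^n)\le C(1+\Psi)$. Thus~\eqref{eq:lyap} gives compact containment. By~\eqref{eq:xi4}, $\int_{-T}^0|\xi|^4ds$ is bounded in probability. H\"older's inequality then makes the integrals, and the drift parts of the $\mu_z^n(\varphi)$, equicontinuous in probability. So these processes are tight for locally uniform convergence on $(-\infty,0]$.

Take a subsequential limit. The paths $\mu_z(s)$ are continuous. The integrals are absolutely continuous, with locally square integrable densities $\rho_z(s)$ and $Y(s)$. By lower semicontinuity, $\Gamma(\mu(s))$ is almost surely locally bounded, and
\begin{equation}\label{eq:Gamma}
\sup_{s\le0}\E\,\Gamma(\mu(s))^2<\infty .
\end{equation}
The fourth moment bound implies $\mu_z(s)(e^\ell)=1$. It also implies that $M_z^n$ converges jointly to $M_z(s)=\pi_z\gamma_z\mu_z(s)(e^{2\ell})$.

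By~\eqref{eq:incr} and~\eqref{eq:xi4},
$$\E_w\xi'\xi'^T=\mathcal T(\xi\xi^T)+\frac nm\nu[G_\theta]+\sum_zM_z^nS_z,$$
up to an error which is $O(n^{-1/2})$ in mean before $\tau$. Sum this over an interval of steps and divide by $n$. The martingale term and the boundary terms vanish by~\eqref{eq:xi4}. So $Y(s)=\mathcal TY(s)+\lambda\nu[G_\theta]+\sum_zM_z(s)S_z$ for almost every $s$. By~\eqref{eq:anova},
$$Y(s)=\lambda I+(\mathrm{Id}-\mathcal T)^{-1}\sum_z(M_z(s)-\lambda\pi_z)S_z.$$
Insert this in~\eqref{eq:vn} and use~\eqref{eq:anova} again. The time integral of $v_z^n$ converges to that of
\begin{equation}\label{eq:v}
v_z(s)=2\lambda a_z+\big(\bB(M(s)-\lambda\pi)\big)_z .
\end{equation}
All terms of~\eqref{eq:vn} are nonnegative, so $v_z(s)\ge\pi_z\gamma_za_z^2/J>0$.

We can now pass to the limit in Taylor's formula for $\mu_z^n(\varphi)$. The integrands converge uniformly, and the integrators converge with bounded total variation. In integrated form, we obtain
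\begin{equation}\label{eq:FP}
\frac d{ds}\mu_z(\varphi)=\mu_z\Big((\rho_z(s)-a_z\gamma_ze^\ell)\varphi'+\tfrac12v_z(s)\varphi''\Big).
\end{equation}
The local bound on $\Gamma$ allows $\varphi=e^\ell$, by a cutoff. Since $\mu_z(e^\ell)=1$, this gives
\begin{equation}\label{eq:rho}
\rho_z(s)=\bA_{zz}M_z(s)-v_z(s)/2 .
\end{equation}

\noindent \textbf{Step 5. The limit is the equilibrium.} Let $\mu_z^*$ be the law of the logarithm of a Gamma variable with shape $k_z$ and mean $1$. Put $v_z^*=2\lambda a_z+(\bB M^\circ)_z$. The definitions~\eqref{eq:M} give
$$\bA_{zz}M_z-v_z^*/2=a_z\gamma_z,\qquad k_zv_z^*=2a_z\gamma_z .$$
For $\mu=(\mu_z)_z$, let $h_z=\mu_z(\ell)-\mu_z^*(\ell)$ and
$$\mathfrak D(\mu)=\sum_z\frac{\min\Var(\ell_z-\ell_z^*)}{k_z\bA_{zz}}+h^T\big((\bA-\bB/2)^{-1}-\bA^{-1}\big)h .$$
The minimum is over couplings $(\ell_z,\ell_z^*)$ of $\mu_z$ and $\mu_z^*$. The quadratic form is nonnegative because $0\le\bB\le\bA$. We show that $\mathfrak D$ decreases along the limit.

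Fix a realization of the limit and times $s_1<s_2\le0$. We use the superposition principle~\cite[Theorem 2.5]{Tre}. It says that a weakly continuous probability solution of a Fokker--Planck equation, whose coefficients are integrable against $\mu(s)\,ds$, is the flow of marginals of a solution of the associated martingale problem. Hence $\mu_z(s)$ is the law at time $s$ of a solution of
$$d\ell_z=(\rho_z-a_z\gamma_ze^{\ell_z})\,ds+\sqrt{v_z}\,dB,$$
where $B$ is a Brownian motion. Couple $\ell_z^*(s_1)\sim\mu_z^*$ optimally with $\ell_z(s_1)$. With the same $B$, solve
$$d\ell_z^*=\tfrac12k_zv_z(1-e^{\ell_z^*})\,ds+\sqrt{v_z}\,dB .$$
This is a deterministic time change of a diffusion whose invariant density is proportional to $\exp(k_z\ell-k_ze^\ell)$. So $\ell_z^*(s)$ has law $\mu_z^*$ for all $s\ge s_1$.

Write $\mathrm E$ for the expectation on this auxiliary space, and put $u=e^{\ell_z}$, $u^*=e^{\ell_z^*}$. Both have mean one. The difference $\ell_z-\ell_z^*$ is absolutely continuous. Up to a deterministic term, its derivative is $\frac12k_z(v_zu^*-v_z^*u)$. Therefore
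\begin{equation}\label{eq:var}
\frac1{k_z}\frac d{ds}\Var(\ell_z-\ell_z^*)=-v_z^*\,\mathrm E\Big[u\log\frac u{u^*}\Big]-v_z\,\mathrm E\Big[u^*\log\frac{u^*}u\Big]-(v_z-v_z^*)h_z .
\end{equation}
The two expectations are relative entropies. By Pinsker's inequality, each is at least $\frac12(\mathrm E|u-u^*|)^2$.

The last term of~\eqref{eq:var} has no sign, but its weighted sum over $z$ is an exact derivative. Indeed~\eqref{eq:v} and~\eqref{eq:rho} give
$$v(s)-v^*=\bB(M(s)-M),\qquad\frac{dh}{ds}=(\bA-\bB/2)(M(s)-M).$$
Since $\bB$ is symmetric,
$$\frac d{ds}\,h^T\big((\bA-\bB/2)^{-1}-\bA^{-1}\big)h=h^T\bA^{-1}\bB(M(s)-M)=\sum_z\frac{(v_z-v_z^*)h_z}{\bA_{zz}} .$$
Let $\mathfrak E(\mu)$ be the sum over $z$ of the squared $L^1$-Wasserstein distances between the laws of $e^\ell$ under $\mu_z$ and under $\mu_z^*$. Divide~\eqref{eq:var} by $\bA_{zz}$, sum over $z$, add the last identity and integrate. We get
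\begin{equation}\label{eq:decay}
\mathfrak D(\mu(s_2))+c\int_{s_1}^{s_2}\mathfrak E(\mu(s))\,ds\le\mathfrak D(\mu(s_1)),
\end{equation}
with $c>0$ deterministic.

Jensen's inequality gives $\mathfrak D\le C(1+\Gamma^2)$. So~\eqref{eq:Gamma} and~\eqref{eq:decay} imply $\int_{-\infty}^0\E\,\mathfrak E(\mu(s))\,ds<\infty$. Choose $s_l\to-\infty$ with $\E\,\mathfrak E(\mu(s_l))\to0$. Then $\mu(s_l)\to\mu^*$ weakly, in probability. Since $\Gamma(\mu(s_l))$ is tight, the convergence also holds in the quadratic Wasserstein distance. Hence $\mathfrak D(\mu(s_l))\to0$ in probability.

By~\eqref{eq:decay}, almost surely $\mathfrak D(\mu(s))=0$ for all $s$. Thus $\mu_z(s)$ is a translate of $\mu_z^*$. Both give mean one to $e^\ell$, so they are equal. Every subsequential limit is therefore constant and equal to $\mu^*$. It follows that $\mu^n\to\mu^*$ and $M^n\to M$ in probability, locally uniformly in $s$. Since $nW_z/n_z\to\gamma_z$, the assertions about the weights follow.\medskip

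\noindent \textbf{Step 6. The empirical process.} Fix $l$ and consider the last $l$ steps. Given the past and $\theta$, the vector $\zeta$ is a sum of independent centered vectors. By~\eqref{eq:local} these are uniformly $O(n^{-1/4})$. By Step 5 their total covariance converges to the one in~\eqref{eq:AR}, uniformly in $\theta$. So Lindeberg's theorem applies successively to these $l$ steps. The remainder for $\xi'$ in~\eqref{eq:incr} is $o_{\mathbb P}(1)$.

Thus every limit law of $\xi^{(N)}$ is obtained from a limit law of $\xi^{(N-l)}$ by $l$ steps of~\eqref{eq:AR}. The latter laws are tight uniformly in $l$, by~\eqref{eq:lyap} and~\eqref{eq:xi4}. Since~\eqref{eq:AR} contracts, letting $l\to\infty$ shows that $\xi^{(N)}$ converges in law to $\xi^\infty$.

Finally,
$$\widetilde\alpha_n^{(N)}(f)=\sum_z\sqrt{\pi_z}\,\xi_z^{(N)}\E[f|Z=z]+\sqrt n\sum_iw_i^{(N)}\big(f(X_i)-\E[f|Z_i]\big).$$
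Given the $Z_i$ and the stream, the $X_i$ are independent with laws $P(\cdot|Z=Z_i)$. We apply to the last sum the central limit theorem for independent processes~\cite[Theorem 2.11.1]{VW}. Its hypotheses hold in probability, for the following reasons.
\begin{itemize}
\item The Lindeberg condition holds because $\sqrt n\max_iw_i\to0$.
\item The sum of the second moments of the increments between $f$ and $g$ is $\sum_zM_z^n\E[(f-g)^2|Z=z]\le C P((f-g)^2)$, and $\mathcal F$ is totally bounded in $L^2(P)$.
\item The random semimetric is $\sqrt n|w|$ times the $L^2$ distance of a discrete probability measure. By (VC), its entropy integral over $[0,\delta_n]$ tends to zero whenever $\delta_n\to0$.
\item The covariances converge to $\sum_zM_z\mathrm{Cov}(f,g|Z=z)$.
\end{itemize}
The conditional limit is $\sum_z\sqrt{M_z}\mathbb G_z$. It does not depend on the conditioning, so it is independent of $\xi^\infty$.\qed

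\subsection{Proof of Theorem~\ref{thm:ridge}}

Constants depend only on $\kappa$. Write $\Phi_t=\Phi(w^{(t)})$ and $\|v\|_*^2=v^TK^{-1}v$.\medskip

\noindent \textbf{Step 1.} Let $H^*=\KL(w^*\|w^{(0)})$. Then $H^*\le n|w^*|^2\le Cn\varepsilon^2$. Apply~\eqref{eq:descent} with $\hat w=w^*$. Its left side is $-\Delta\KL(w^*\|w)$. Summing over the steps gives, for $N\ge n$,
\begin{equation}\label{eq:regret}
\sum_{t<N}\E(\Phi_t+1/m)\le C(H^*+N\varepsilon^2)\le CN\varepsilon^2 .
\end{equation}

\noindent \textbf{Step 2.} We have $\E_w[\eta\cdot b_i]=1-(Kw)_i$. By Lemma~\ref{lem:step},
$$\log w^{(t+1)}-\log w^{(t)}=\mathbf 1-Kw^{(t)}+\mathbf r_t+\mathbf m_t .$$
Here $\mathbf m_t$ is a martingale difference, and $\mathbf r_t$ has coordinates $\E_wR_{L_i}$, where $R_j=g_j-(y_j-x_j)/p_j=O(\chi)$. Since $K\ge\kappa\,\mathrm{Id}$,
\begin{equation}\label{eq:mart}
\E_w\|\mathbf m_t\|_*^2\le Cn(\Phi_t+1/m).
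\end{equation}
For $h\in\R^n$ let $h[j]=\sum_{L_i=j}h_i$. Then $\E_w[\sum_jh[j]^2/p_j\,|\,\theta]=h^TK_\theta h$. By the Cauchy--Schwarz inequality given $\theta$,
$$|h\cdot\mathbf r_t|=\Big|\E_w\sum_jh[j]R_j\Big|\le C\sqrt{d_n}\,\|h\|_K\,\nu\big[\E_w[\chi^2|\theta]^{1/2}\big].$$
So~\eqref{eq:chi} gives $\|\mathbf r_t\|_*\le C\sqrt{d_n}(\Phi_t+1/m)$. By~\eqref{eq:regret}, the sum $\mathsf R_t=\sum_{s<t}\|\mathbf r_s\|_*$ satisfies
\begin{equation}\label{eq:rem}
\E\,\mathsf R_N\le C\sqrt{d_n}\,N\varepsilon^2 .
\end{equation}

\noindent \textbf{Step 3.} Some coordinates of $w^*$ may vanish, so $\log w^{(t)}$ need not stay bounded. We use a monotonicity argument of the kind used for reflected processes~\cite{Tan}. Put $\mathbf v_t=\log(nw^{(t)})+t(Kw^*-\mathbf 1)$. Then $\mathbf v_0=0$ and
\begin{equation}\label{eq:vt}
\mathbf v_{t+1}-\mathbf v_t=-K(w^{(t)}-w^*)+\mathbf r_t+\mathbf m_t .
\end{equation}
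For every positive probability vector $w$, optimality of $w^*$ gives $Kw^*\cdot(w-w^*)\ge0$. Nonnegativity of relative entropy gives $w\cdot\log(nw)\ge0$ and $w^*\cdot\log(nw)\le H^*$. Hence
\begin{equation}\label{eq:monotone}
\mathbf v_t\cdot(w^{(t)}-w^*)\ge-H^* .
\end{equation}
For the inner product of $\|\cdot\|_*$, the function $F_r(v)=(\|v\|_*-r)_+^2$ is the squared distance to a ball. Its gradient is $2$-Lipschitz and is a multiple of $v$ by a number in $[0,2]$. Also $F_{\mathsf R_{t+1}}(\mathbf v_{t+1})\le F_{\mathsf R_t}(\mathbf v_{t+1}-\mathbf r_t)$. So~\eqref{eq:vt} and~\eqref{eq:monotone} give
$$\E F_{\mathsf R_{t+1}}(\mathbf v_{t+1})\le\E F_{\mathsf R_t}(\mathbf v_t)+2H^*+\E\|w^{(t)}-w^*\|_K^2+\E\|\mathbf m_t\|_*^2 .$$
Here $\|w^{(t)}-w^*\|_K^2\le4\Phi_t$. By~\eqref{eq:regret} and~\eqref{eq:mart}, $\E F_{\mathsf R_N}(\mathbf v_N)\le CNn\varepsilon^2$. Thus $\E\|\mathbf v_N\|_*\le\E\,\mathsf R_N+C\varepsilon\sqrt{Nn}$. Summing~\eqref{eq:vt}, we find
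$$N\|\bar w^{(N)}-w^*\|_K\le\|\mathbf v_N\|_*+\mathsf R_N+\Big\|\sum_{t<N}\mathbf m_t\Big\|_* .$$
The last term has mean at most $C\varepsilon\sqrt{Nn}$. We conclude by~\eqref{eq:rem}.\qed

\subsection{Proof of Theorem~\ref{thm:eff}}

We no longer condition on the $Z_i$. Let $\gamma_i=\gamma(Z_i)$, $\phi_i=\phi(Z_i)$ and $a_i=a(Z_i)$. Step 1 is a version, for nonnegative weights, of the known convergence of minimax balancing weights~\cite{HMZ,HW}.\medskip

\noindent \textbf{Step 1.} We show that $h^*_i=w_i^*-\gamma_i/n$ satisfies
\begin{equation}\label{eq:wstar}
n\Big\|\sum_iw_i^*\phi_i\Big\|^2+n|h^*|^2=o_{\mathbb P}(1).
\end{equation}
Let $S=P(\phi\otimes\phi)$, which is a trace class operator on $\mathcal H$. Put $S_n=n^{-1}\sum_i\gamma_i\phi_i\otimes\phi_i$ and $\delta_n=n^{-1}\sum_i\gamma_i\phi_i$. For fixed $t>0$, let $\beta=(S+t)^{-1}\delta_n$ and $\hat w_i=\gamma_i(1-\langle\phi_i,\beta\rangle)/n$. Since $\|\beta\|=O_{\mathbb P}(n^{-1/2})$, these weights are positive with probability tending to one, and their sum tends to one. Moreover
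$$\sum_i\hat w_i\phi_i=t(S+t)^{-1}\delta_n+(S-S_n)\beta .$$
The second term is $o_{\mathbb P}(n^{-1/2})$. The first has mean square at most $(\kappa n)^{-1}\tr(t^2(S+t)^{-2}S)$, and this trace tends to zero with $t$. Normalizing $\hat w$ and letting $t\to0$ gives
\begin{equation}\label{eq:upper}
n\Phi(w^*)\le Q(a\gamma^2)+o_{\mathbb P}(1).
\end{equation}
In particular $|h^*|$ and $\|\sum_iw_i^*\phi_i\|$ are $O_{\mathbb P}(n^{-1/2})$. So $\sum_ih_i^*g(Z_i)=o_{\mathbb P}(1)$ when $g$ is a constant plus a function $\langle\phi,\beta'\rangle$. By (C) and the Cauchy--Schwarz inequality, this extends to all square integrable $g$, and in particular to $g=a\gamma$. Now
$$n\Phi(w^*)=n\Big\|\sum_iw_i^*\phi_i\Big\|^2+n\sum_ia_ih_i^{*2}+2\sum_ia_i\gamma_ih_i^*+\frac1n\sum_ia_i\gamma_i^2 .$$
Comparison with~\eqref{eq:upper} proves~\eqref{eq:wstar}.\medskip

\noindent \textbf{Step 2.} We bound $d_n$. The first and third terms of~\eqref{eq:K} are at most $C\|h\|_K^2$. The coordinates $\phi_{\theta,j}$ of $\phi_\theta$ are $P$-centered. In case (i), by (C), they are of the form $\langle\phi,\beta\rangle$ with $\|\beta\|$ bounded. Hence $d_n=O(1)$.

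In case (ii) they form a totally bounded set. Take a finite $\delta$-net of this set for the uniform norm. By (C), approximate each of its elements within $\delta$ in $L^2(Q)$ by a function $\langle\phi,\beta\rangle$. Uniformly in $\theta$, $j$ and $h$,
$$\Big|\sum_ih_i\phi_{\theta,j}(Z_i)\Big|\le C_\delta\|h\|_K+(2\delta+o_{\mathbb P}(1))\sqrt n\,|h| .$$
Hence $d_n=o_{\mathbb P}(n)$.

By~\eqref{eq:upper}, $\varepsilon^2=O_{\mathbb P}(1/n)+1/m$. In both cases Theorem~\ref{thm:ridge} gives $\sqrt n\|\bar w^{(N)}-w^*\|_K=o_{\mathbb P}(1)$. So~\eqref{eq:wstar} also holds for $\bar w^{(N)}$ and $h_i=\bar w_i^{(N)}-\gamma_i/n$.\medskip

\noindent \textbf{Step 3.} The difference in the statement of the theorem equals
$$\sqrt n\Big\langle\sum_i\bar w_i^{(N)}\phi_i,\beta_f\Big\rangle+\sqrt n\sum_ih_i\big(f(X_i)-\E[f|Z_i]\big).$$
In case (i), a bounded family $(\beta_f)$ exists by (C). The first term tends to zero uniformly in $f$ by Step 2. For the second, condition on the $Z_i$ and the stream, which fixes $h$. Symmetrization and Dudley's entropy bound show that its supremum has conditional mean at most $C\sqrt n|h|=o_{\mathbb P}(1)$. Here (VC) is applied to the measure $\sum_ih_i^2\delta_{X_i}/|h|^2$.

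Finally, the class $\{\gamma f\}$ is $Q$-Donsker by (VC). The class $\{\gamma\E[f|Z]\}$ is $Q$-Donsker by the central limit theorem for $\gamma\cdot(1,\phi)$ in $\R\oplus\mathcal H$. The weak convergence follows.\qed

\appendix

\section{Calculation of the limit for two classes}\label{app:two}

Let $Z$ be uniform on $\{-1,1\}$ and $\gamma=1$. Take binary variables of a single type, with $q(1|z)=(1+\varrho z)/2$ and $0<\varrho<1$. Then $a_z=a=1-\varrho^2$, $G=\varrho^2$, $S_z=a\varrho^2$, and $\mathcal T$ is multiplication by $a^2$. All entries of $\bB$ equal $2a^2/(1+a)$. This gives $M_z^\circ=(1+a)/2$ and $Y^\circ=a$. The weights have shape $k=1/(1-\varrho^2+\lambda)$, and $\mathbb L$ is Gaussian with
$$\Var(\mathbb L(f))=(2-\varrho^2+\lambda)\,P(\Var(f|Z))+(1-\varrho^2+\lambda)\,\Var(\E[f|Z]).$$
The averaged process has limit variance $P(\Var(f|Z))$, whatever $\varrho$ and $\lambda$.

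\section{Inconsistency without completeness}\label{app:inc}

Let $Z$ be uniform on $\{-1,0,1\}$, $\gamma=1$ and $m=\infty$. Take binary variables of a single type, with $q(1|z)=1/2+z/4$. Then (S) holds, $a_z=1-z^2/4$ and $d_n=1$. The minimizer $w^*$ is constant on each class, and its class masses minimize
$$n\Phi=\frac n4(W_1-W_{-1})^2+\sum_z\frac n{n_z}a_zW_z^2 .$$
The second sum converges uniformly to $3\sum_za_zW_z^2$. The unique minimizer of this limit is $(4,3,4)/11$, which also cancels the first term. So the class masses of $w^*$ converge to it, and $\Phi(w^*)=O_{\mathbb P}(1/n)$. If $N/n\to\infty$, Theorem~\ref{thm:ridge} gives $\sqrt n|\bar w^{(N)}-w^*|\to0$ in probability. The averaged raking estimator of $P(Z=0)=1/3$ therefore converges to $3/11$.

\end{document}
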